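\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\round}{\textsc{VertexRound}}

\title{Data placement on co-operating end-nodes with upload/download limits: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of delivering content through caches at end-nodes whose internet connections have usage caps. Objects have unit size, demands are known integers, and a request served locally is free. For the cost of serving requests, Jaiswal, Majumder, Naidu and Shrivastava gave an $8$-approximation that enlarges the storage $s_i$ of cache $i$ to $5s_i+2$ and its upload limit $u_i$ to $8u_i+4\tau_{\max}$, where $\tau_{\max}=\max_i u_i/s_i$.

We give a short proof of a stronger guarantee. With the limits enlarged to $3s_i+1$ and $2u_i$, a solution whose serving cost is at most the original optimum can be found in polynomial time. The proof rounds one vertex of a linear program and uses only basic linear algebra and the integrality of network flows. A variant gives a $3$-approximation for the sum of the server load and the initial placement cost, with limits $3s_i+2$ and $5u_i$.
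\end{abstract}

\section{Introduction}\label{sec:intro}

A provider of videos or software can relieve its central server by letting home devices and hot-spots serve one another. Such end-nodes have limited storage, and their broadband plans charge for traffic beyond a cap. The provider must therefore decide what each node stores and where each request is sent.

Jaiswal, Majumder, Naidu and Shrivastava~\cite{jmns} formulated this as a data placement problem with \emph{tiered} costs. Their main result~\cite[Theorem~5.1]{jmns} concerns unit-size objects and the cost of serving requests. It gives a solution within a factor $8$ of the optimum in which a cache with storage $s_i$ and upload limit $u_i$ stores at most $5s_i+2$ objects and uploads at most $8u_i+4\tau_{\max}$, where $\tau_i=u_i/s_i$ and $\tau_{\max}=\max_i\tau_i$. Their proof first passes to a different problem, in which a cache may hold duplicates of an object and each duplicate serves at most $\tau_i$ outside requests. It then rounds the relaxation of that problem in six steps, two of which call the Shmoys--Tardos algorithm for the Generalized Assignment Problem (GAP)~\cite{st}. The losses of the steps multiply.

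In this paper we show that a single doubling is enough, provided it is applied at a vertex of a suitable polytope.

\subsection{Contributions}

Our results are for unit-size objects and known integer demands. As in~\cite{jmns}, the algorithm may use its enlarged limits free of charge, and the optimum must respect the original ones.

\begin{itemize}
\item We give a polynomial-time algorithm whose serving cost is at most the optimum, with storage $3s_i+1$ and upload $2u_i$ (Theorem~\ref{thm:main}). This implies the guarantee of~\cite[Theorem~5.1]{jmns} and improves all three bounds.
\item The proof needs no $\tau$-constrained problem, no duplicates and no GAP rounding. The cost analysis is one inequality with two cases.
\item For the sum of the server load and the initial placement cost, we obtain a $3$-approximation with storage $3s_i+2$ and upload $5u_i$ (Theorem~\ref{thm:init}). Measured against the fractional cost used in~\cite[Theorems~6.1 and~6.2]{jmns}, the factor is $6$ in place of $16$.
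\end{itemize}

\section{RoadMap}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:related} reviews earlier work and the ideas we borrow. Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:init} treats initial placement and cache replacement, with one proof in the appendix. Section~\ref{sec:concl} concludes.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of~\cite{jmns}. There is a set $C=\{1,\dots,n\}$ of caches, a set $O$ of unit-size objects, and a content server, numbered $0$, that holds every object.

\subsection{Problem Formulation}

Cache $j$ receives $r_{jk}$ requests for object $k$. If it stores $k$, it can serve all of them locally at no cost. A request that is not served locally is sent to the server or to any other cache that stores $k$. It then counts as one download for $j$ and one upload for the node that serves it.

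A solution is \emph{feasible} if it serves every request and each cache $i$ stores at most $s_i$ objects and uploads at most $u_i$. The numbers $r_{jk},s_i,u_i$ are nonnegative integers. The \emph{server load} $X$ is the number of requests sent to the server. If cache $j$ downloads $\hat d_j$, the \emph{serving cost} is
\begin{equation}\label{eq:cost}
\alpha_0\,(X-u_0)^+ + \sum_{j\in C}\beta_j\,(\hat d_j-d_j)^+ .
\end{equation}
Here $z^+=\max\{z,0\}$, the numbers $u_0,d_j\ge0$ are free allowances, and $\alpha_0,\beta_j\ge0$ are prices.\footnote{In~\cite{jmns} a cache may also exceed $u_i$ at a price $\alpha_i>\alpha_0$. As observed there, this does not change the optimum, because the excess can be moved to the server.}

\medskip
\noindent\textbf{Data Placement Problem:} Find a feasible solution of least serving cost.

\subsection{Solution Approach}

The problem is NP-hard~\cite{jmns}, and we too allow the limits to be enlarged. We find a solution in which each of $X,\hat d_1,\dots,\hat d_n$ is at most its value in \emph{every} feasible solution.

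This also settles a point about the objective. The rounding analysis in~\cite{jmns} bounds the server load by $8$ times its optimum. Such a bound does not by itself carry over to $(X-u_0)^+$, whose optimum may be zero. Our guarantee holds both for the server load and for the tiered cost~\eqref{eq:cost}.

\section{Related work}\label{sec:related}

The closest work is~\cite{jmns}, and we know of no other proof of its main theorem. We take from it the integer program, the use of extra storage for locally popular objects, and the step of keeping every copy of fractional value at least $1/2$.

Our other ingredients are classical. Matching the fractional variables of a vertex to constraints is the technique of Lenstra, Shmoys and Tardos~\cite{lst}. Bez\'akov\'a and Dani~\cite{bd} used it for covering constraints, each of which loses at most one item. Fixing the large variables and comparing the remaining coefficients with the \emph{residual} demand is familiar from the knapsack-cover rounding of Carr et al.~\cite{cflp}. What we add is a linear program in which these ideas account for local service, uploads and the server load together.

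For data placement with metric access costs and storage limits, Baev, Rajaraman and Swamy~\cite{brs} gave a $10$-approximation, and Etesami~\cite{etesami} recently obtained the ratio $1+2e$. Guha and Munagala~\cite{gm} also limit the number of users of a cache, and obtain a constant ratio with a constant blow-up of the capacities. Storage and load limits appear together in class-constrained knapsack problems~\cite{shachnai} and in placement on parallel disks~\cite{gkktz}. In these capacitated models every request that a cache serves counts against its load, whereas local requests are free here. Poularakis et al.~\cite{poularakis} minimize the load on a central cloud in a model with restricted coverage. They use randomized rounding, and their violation bounds contain logarithmic terms.

\section{Solution for the Serving Cost}\label{sec:main}

\subsection{Overall Approach}

We solve the natural relaxation and record how much service and upload each fractional copy provides per unit of storage. Keeping these rates fixed, we resize the small copies so as to reach a vertex. There, every undecided copy can be charged to its cache or to its object. A cache keeps the at most two copies charged to it. An object gives up the at most one copy charged to it, and doubling the service of its other copies makes up the loss.

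The charging comes from the following standard fact. Consider a polytope given by bounds on the individual variables and by further linear equations and inequalities, which we call \emph{rows}. At a given point, a variable is \emph{loose} if it equals neither of its bounds.

\begin{lemma}\label{lem:vertex}
At a vertex, the loose variables can be assigned to distinct rows, each to a row in which it occurs.
\end{lemma}

\begin{IEEEproof}
Let $A$ be the coefficient matrix of the rows and $z$ the vertex. If $Av=0$ for some $v\neq0$ supported on the loose variables, then $z\pm\varepsilon v$ both lie in the polytope for small $\varepsilon>0$, which is impossible. So the columns of the loose variables are linearly independent, and some square submatrix on exactly these columns has nonzero determinant. A nonzero term in the expansion of this determinant gives the assignment.
\end{IEEEproof}

Such an assignment can be computed by bipartite matching.

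\subsection{LP Formulation}

Let $y_{ik}$ indicate that cache $i$ stores object $k$. Let $x_{ijk}$ be the number of requests for $k$ at cache $j$ that node $i$ serves. The linear program $L_1$ minimizes $\sum_{j,k}x_{0jk}$ over $x\ge0$ and $0\le y\le1$, subject to
\begin{align}
x_{0jk}+\sum_{i\in C}x_{ijk}&=r_{jk} && j\in C,\ k\in O,\label{eq:demand}\\
x_{ijk}&\le r_{jk}\,y_{ik} && i,j\in C,\ k\in O,\label{eq:open}\\
\sum_k y_{ik}&\le s_i && i\in C,\label{eq:stor}\\
\sum_k\sum_{j\ne i}x_{ijk}&\le u_i && i\in C.\label{eq:up}
\end{align}
Its optimum $X^*$ is at most the server load of every feasible solution.

\medskip
\noindent\textbf{Handling Download Costs:} Following~\cite{jmns}, let $O_j$ consist of the $s_j$ objects with the largest $r_{jk}$ (all objects, if there are fewer). In a feasible solution $j$ stores at most $s_j$ objects, so it downloads at least $\sum_{k\notin O_j}r_{jk}$. A cache that stores $O_j$ and serves those objects locally downloads at most this amount. We will add the sets $O_j$ at the end, so only the server load remains to be controlled.

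\subsection{Rounding the LP}\label{sec:round}

Let $(x,y)$ be an optimal solution of $L_1$. The procedure \round\ has three steps.

\medskip
\noindent\textbf{(Step 1) Record the rates.} A \emph{copy} is a pair $(i,k)$ with $y_{ik}>0$. It is \emph{heavy} if $y_{ik}\ge1/2$ and \emph{light} otherwise. Heavy copies will be stored, so the requests for $k$ that concern us are those at the other caches. Put
\[
J_k=\{j\in C: y_{jk}<1/2\},\qquad D_k=\sum_{j\in J_k}r_{jk}.
\]
Define the upload rate and the service rate of a copy by
\[
a_{ik}=\frac1{y_{ik}}\sum_{j\in J_k\setminus\{i\}}x_{ijk},\qquad
b_{ik}=\frac1{y_{ik}}\sum_{j\in J_k}x_{ijk}.
\]
A heavy copy has $b_{ik}=a_{ik}$, since $i\notin J_k$. By~\eqref{eq:open}, every copy satisfies
\begin{equation}\label{eq:rates}
b_{ik}\le D_k,\qquad 0\le b_{ik}-a_{ik}\le r_{ik}.
\end{equation}

\noindent\textbf{(Step 2) Move to a vertex.} The linear program $L_2$ has a variable $w_{ik}$ for each copy and a variable $t_k\ge0$ for each object. Heavy copies are fixed at $w_{ik}=y_{ik}$, and light copies have bounds $0\le w_{ik}\le1/2$. It minimizes $\sum_k t_k$ subject to the rows
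\begin{align}
\sum_i b_{ik}w_{ik}+t_k&=D_k && k\in O,\label{eq:rowk}\\
\sum_k w_{ik}&\le s_i && i\in C,\label{eq:rows}\\
\sum_k a_{ik}w_{ik}&\le u_i && i\in C,\label{eq:rowu}
\end{align}
where the sums run over copies. The feasible region is bounded. By \eqref{eq:demand}--\eqref{eq:up} it contains the point $w=y$, $t_k=\sum_{j\in J_k}x_{0jk}$. Compute an optimal vertex $(w,t)$. Then $\sum_k t_k\le X^*$.

\medskip
\noindent\textbf{(Step 3) Store.} Assign the loose variables to rows by Lemma~\ref{lem:vertex}. \emph{Discard} each copy whose variable is assigned to its object's row~\eqref{eq:rowk}. Store every other copy with $w_{ik}>0$. Heavy copies are never loose, so all of them are stored.

\begin{lemma}\label{lem:round}
\round\ stores at most $2s_i+1$ objects at cache $i$. With this placement, the requests can be routed fractionally so that each cache $i$ uploads at most $2u_i$ and the server load is at most $X^*$.
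\end{lemma}

\begin{IEEEproof}
\emph{Storage.} A stored loose copy at cache $i$ is assigned to one of the two rows of that cache, so there are at most two of them. Every other stored copy has $w_{ik}\ge1/2$. By~\eqref{eq:rows} there are at most $2s_i$ of these, and at most $2s_i-1$ if $i$ has a loose copy. The total is at most $2s_i+1$.

\emph{Upload.} Allow each stored copy to upload $2a_{ik}w_{ik}$. By~\eqref{eq:rowu}, the allowances at cache $i$ sum to at most $2u_i$.

\emph{Server load.} Fix $k$, and let $S$ be the set of caches that store $k$. Requests at caches outside $J_k$ are served locally. Of the remaining $D_k$ requests, a cache $i\in S$ serves at least $2(b_{ik}-a_{ik})w_{ik}$ locally. Indeed, this quantity is $0$ for a heavy copy, and for a light copy it is at most $r_{ik}$ by~\eqref{eq:rates} and $w_{ik}\le1/2$. Any cache in $S$ can use its allowance on any request that is still unserved. Hence the number of requests for $k$ left to the server is at most
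\begin{equation}\label{eq:left}
\Big(D_k-2\sum_{i\in S}b_{ik}w_{ik}\Big)^+ .
\end{equation}
We show that this is at most $t_k$.

If no copy of $k$ is discarded, the sum in~\eqref{eq:left} equals $D_k-t_k$. Then~\eqref{eq:left} equals $(2t_k-D_k)^+$, which is at most $t_k$ because $t_k\le D_k$.

If a copy of $k$ is discarded, it occupies the row of $k$, so it is the only discarded copy of $k$. Moreover $t_k$ occurs in no other row, so it is not loose, which means $t_k=0$. By~\eqref{eq:rates}, the discarded copy contributes at most $D_k/2$ to~\eqref{eq:rowk}. The stored copies therefore contribute at least $D_k/2$, and~\eqref{eq:left} is $0$.

Summing over $k$, the server load is at most $\sum_kt_k\le X^*$.
\end{IEEEproof}

Adding the sets $O_i$ gives the main result.

\begin{thm}\label{thm:main}
For unit-size objects and integer demands and limits, a deterministic polynomial-time algorithm finds an integral solution in which each cache $i$ stores at most $3s_i+1$ objects and uploads at most $2u_i$. Its server load and the download of each cache are at most their values in every feasible solution. In particular, its serving cost~\eqref{eq:cost} is at most the optimum.
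\end{thm}

\begin{IEEEproof}
Run \round, and also store $O_i$ at each cache $i$. This uses storage at most $3s_i+1$. Serve locally every request that can be so served. By the choice of the sets $O_i$, the downloads are as claimed.

Routing the other requests is a transportation problem with integer data. Each pair $(j,k)$ that is not stored demands $r_{jk}$ units. Cache $i$ supplies up to $2u_i$ units in total, at no cost, to pairs whose object it stores. The server supplies any amount at unit cost. The routing of Lemma~\ref{lem:round}, restricted to these pairs, is a fractional solution of cost at most $X^*$. So an integral minimum-cost flow has server load at most $X^*$.

The cost~\eqref{eq:cost} is nondecreasing in $X$ and in each $\hat d_j$, so it is at most the optimum. The algorithm solves two linear programs, one matching problem and one flow problem, all of polynomial size.
\end{IEEEproof}

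Since $3s_i+1\le5s_i+2$ and $2u_i\le8u_i+4\tau_{\max}$, this algorithm meets all the bounds of~\cite[Theorem~5.1]{jmns}.

\section{Solution with Placement Costs}\label{sec:init}

The authors of~\cite{jmns} extend their theorem to an objective that also charges for bringing objects into the caches. The same rounding handles this extension.

\subsection{Including the Initial Placement Cost}

Let $c_{ik}\ge0$ be the cost of placing object $k$ at cache $i$. The \emph{total cost} of a solution is its server load plus the sum of $c_{ik}$ over the stored pairs. As in~\cite[Section~VI]{jmns}, this objective has no free allowance at the server and no download term.

Obtain $L_3$ from $L_1$ by adding $\sum_{i,k}c_{ik}y_{ik}$ to the objective and imposing
\begin{equation}\label{eq:percopy}
\sum_{j\ne i}x_{ijk}\le u_i\,y_{ik}\qquad i\in C,\ k\in O.
\end{equation}
Every feasible solution satisfies~\eqref{eq:percopy}, by~\eqref{eq:open} if $y_{ik}=0$ and by~\eqref{eq:up} if $y_{ik}=1$. So the optimum $Z^*$ of $L_3$ is at most the optimal total cost. The following theorem is proved in the appendix.

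\begin{thm}\label{thm:init}
For unit-size objects, integer demands and limits, and placement costs $c_{ik}\ge0$, a deterministic polynomial-time algorithm finds an integral solution of total cost at most $3Z^*$ in which each cache $i$ stores at most $3s_i+2$ objects and uploads at most $5u_i$.
\end{thm}

We now compare $Z^*$ with the fractional cost of~\cite{jmns}. That program assumes $s_i\ge1$, so that $\tau_i$ is defined, and allows $y_{ik}>1$. Its constraints are \eqref{eq:demand}--\eqref{eq:stor} and $\sum_{j\ne i}x_{ijk}\le\tau_iy_{ik}$, and its objective is
\[
\sum_{j,k}x_{0jk}+\sum_{i,k}c_{ik}\frac{y_{ik}}{y_{ik}+1}.
\]
Given any fractional solution of it, put $y'_{ik}=\min\{1,y_{ik}\}$. Then $(x,y')$ satisfies \eqref{eq:demand}--\eqref{eq:stor}, since $x_{ijk}\le r_{jk}$. It satisfies~\eqref{eq:up} since $\tau_is_i=u_i$, and~\eqref{eq:percopy} since $\min\{u_i,\tau_iy_{ik}\}\le u_iy'_{ik}$. Also $y'_{ik}\le2y_{ik}/(y_{ik}+1)$, so $Z^*$ is at most twice the cost of the given solution.

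Our total cost is thus at most $6$ times the cost of \emph{any} fractional solution of that program. With all $c_{ik}=1$, this improves the factor $16$ of~\cite[Theorem~6.1]{jmns} and avoids its branch-and-bound step. One may again add the sets $O_i$ to control the downloads, which raises the storage to $4s_i+2$. As in~\cite{jmns}, the cost of placing these extra sets is not part of the bound.

\subsection{Including Cache Replacements}

Suppose the caches still hold objects from the previous epoch. Set $c_{ik}=0$ if cache $i$ already holds $k$, and $c_{ik}=1$ otherwise. Theorem~\ref{thm:init} and the comparison above then give the guarantee of~\cite[Theorem~6.2]{jmns}, again with factor $6$. Like that theorem, this is a statement about one epoch at a time.

\section{Conclusions}\label{sec:concl}

For unit-size objects, the optimal serving cost can be matched in polynomial time with storage $3s_i+1$ and upload $2u_i$. The reason is that, at a vertex of $L_2$, an object loses at most one copy, and loses none if it uses the server. We have not shown that these blow-ups are the smallest possible. We also leave open the case of unequal object sizes, and a guarantee that counts the initial placement inside the tiered cost~\eqref{eq:cost}.

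\appendix
\subsection{Proof of Theorem~\ref{thm:init}}

\begin{IEEEproof}
Take an optimal solution of $L_3$. Run Steps 1 and 2 of Section~\ref{sec:round} with $1/3$ in place of $1/2$ and with the objective
\[
\Phi=\sum_kt_k+\sum_{i,k}c_{ik}w_{ik}.
\]
The feasible point given in Step~2 shows that $\Phi\le Z^*$ at the optimal vertex. The bounds~\eqref{eq:rates} still hold, and~\eqref{eq:percopy} gives $a_{ik}\le u_i$.

Apply Lemma~\ref{lem:vertex}, and call a copy \emph{spare} if its variable is assigned to a row \eqref{eq:rows} or~\eqref{eq:rowu}. Each cache has at most two spare copies, and each object has at most one loose copy that is not spare.

Now fix the variables of all non-spare copies at their current values and delete the rows \eqref{eq:rows} and~\eqref{eq:rowu}. Minimize $\Phi$ again, over $t$ and the spare variables, and let $(w,t)$ denote an optimal vertex. The old point is still feasible, so $\Phi\le Z^*$. Only the rows~\eqref{eq:rowk} remain, so by Lemma~\ref{lem:vertex} each object has at most one loose spare copy. Altogether, each object has at most two copies with $0<w_{ik}<1/3$.

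Store exactly the copies with $w_{ik}\ge1/3$, which include all heavy copies, and allow each to upload $3a_{ik}w_{ik}$. The placement cost is at most $3\sum_{i,k}c_{ik}w_{ik}$.

The non-spare copies on their own still satisfy \eqref{eq:rows} and~\eqref{eq:rowu}. At cache $i$ they therefore use storage at most $3s_i$ and upload at most $3u_i$. Each spare copy adds at most $1$ to the storage and at most $3a_{ik}w_{ik}\le u_i$ to the upload. This gives the limits $3s_i+2$ and $5u_i$.

Fix $k$, and let $S$ be the set of caches that store it. By~\eqref{eq:rates}, the copies that are not stored contribute at most $2D_k/3$ to~\eqref{eq:rowk}, so $\sum_{i\in S}b_{ik}w_{ik}\ge D_k/3-t_k$. Light copies now have $w_{ik}\le1/3$, so the derivation of~\eqref{eq:left} holds with $3$ in place of $2$. The number of requests for $k$ left to the server is thus at most
\[
\Big(D_k-3\sum_{i\in S}b_{ik}w_{ik}\Big)^+\le3t_k .
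\]
The total cost is at most $3\Phi\le3Z^*$. Finally, the transportation problem in the proof of Theorem~\ref{thm:main}, with supplies $5u_i$, makes the routing integral without increasing the server load. Every step takes polynomial time.
\end{IEEEproof}

\end{document}
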